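# From Noisy Pairs to Mostly Wrong Pairs: Provable Robustness at the Optimal Rank via Balanced Counterfactual Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Counterfactual Matching (NCM) protects a linear predictor from spurious correlations by removing the top $r$ singular directions of a set of pair differences. Its guarantee needs all pairs to be approximately correct. With $s$ spurious dimensions, $r-s+1$ wrong pairs can remove the protection entirely. We show that a convex rescaling of the pairs repairs this. The resulting test-domain bound depends on the noise and diversity of the best sufficiently large sub-collection of pairs, and all other pairs may be arbitrary. If only a fraction $\alpha$ of the pairs is valid, rank close to $s/\alpha$ suffices. The remaining sensitivity to spurious shifts is then of order $1/\sqrt\alpha$ times the noise-to-signal ratio of the valid pairs. We prove that no projection method improves this order, and that the rank threshold is sharp when $1/\alpha$ is an integer.

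## 1 Introduction

A predictor that relies on an image background or a scanner artifact may fail when that feature changes at deployment. Counterfactual pairs, which show one input under two environments, tell the learner which changes to ignore.

Bai et al. (2025) turned this idea into NCM. Their Theorem 1 bounds the test risk by the training risk plus a term measuring the misalignment between the removed and the spurious subspaces. Their Corollary 3 bounds this term using the spectral norm of the whole noise matrix. The revised analysis, GRIT (Bai et al., 2026), gives a $\sqrt{d/k}$ rate for $k$ pairs in $\mathbb R^d$ when every pair has independent, centered, isotropic sub-Gaussian noise.

Both results require all pairs to be nearly correct. Cheap pairs come from nearest-neighbor matching or generative editing, where a failed attempt can be unrelated to any counterfactual, and failures may outnumber successes. We therefore ask: **Does the guarantee survive when most pairs are arbitrarily wrong and we do not know which?**

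It does, after a rescaling that we call Balanced Counterfactual Matching (BCM). Our contributions are the following.

- We extend the NCM theorem to $b$ arbitrary pairs. If the valid pairs stay diverse after any $m-1$ deletions, it suffices that $(r-s+1)m>sb$. NCM needs $r-s+1>b$, however many valid pairs it has.
- For random valid pairs, we obtain a bound that uses only second moments of the noise and allows any valid fraction $\alpha>0$.
- We prove matching lower bounds for the rank and the misalignment.
- We compare the fitted predictor with the best invariant one, and show that $O(s)$ verified pairs reduce the removed rank to exactly $s$.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are in decreasing order and padded with zeros. Projectors are orthogonal, and $P_U$ projects onto $U$. The columns of $\Delta$ indexed by $H$ form $\Delta_H$. The letter $C$ denotes absolute constants.

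## 2 Problem Setup

We use one property of the linear latent causal models of Bai et al. (2025). Running a training domain and a test domain on the same exogenous noise leaves the label unchanged and moves the input within the spurious subspace.

**Assumption 1** (Spurious Shift). *There are a subspace $U\subset\mathbb R^d$ of dimension $s\ge1$ and a square-integrable triple $(\mathbf x,\mathbf x^+,\mathrm y)$ such that $(\mathbf x,\mathrm y)\sim\mathbb P_{\rm train}$, $(\mathbf x^+,\mathrm y)\sim\mathbb P_{\rm test}$ and $\mathbf x^+-\mathbf x\in U$.*

Let $M=\mathbb E(\mathbf x^+-\mathbf x)(\mathbf x^+-\mathbf x)^\top$ and $\rho^2=\|M\|$, which is $\lambda_1(e^+)$ in their notation. Write $R_{\rm train}(\theta)$ and $R_{\rm test}(\theta)$ for the risks of the score $\theta^\top\mathbf x$.

**Definition 1** (Misalignment). *For a projector $P$, let $\mu(P)=\|(I-P)P_U\|$. This is the smallest constant such that $\|P_U\theta\|\le\mu(P)\|\theta\|$ whenever $P\theta=0$.*

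The learner observes pair differences $\tilde\Delta=[\delta_1,\dots,\delta_k]\in\mathbb R^{d\times k}$.

**Definition 2** (Valid Sub-collection). *A valid sub-collection is a set $G\subseteq[k]$ with a decomposition $\tilde\Delta_G=\Delta_G+\varepsilon_G$ in which the columns of $\Delta_G$ lie in $U$. Its noise is $\|\varepsilon_G\|$. For an integer $m\ge1$, its $m$-fold diversity is*
$$\Gamma_m=\min\{\sigma_s(\Delta_H): H\subseteq G,\ |G\setminus H|<m\}.$$

Thus $\Gamma_1=\sigma_s(\Delta_G)$ is the usual diversity. The learner does not know $G$, and we assume nothing about the pairs outside it.

## 3 Handling Wrong Pairs via Balanced Counterfactual Matching

**NCM Tolerates Few Wrong Pairs.** NCM imposes $P\theta=0$, where $P$ projects onto the top $r$ left singular vectors of $\tilde\Delta$.

**Proposition 1** (Breakdown of NCM). *Let $s\le r<d$.*

a) *Adding $r-s+1$ pairs to any collection can make the misalignment of NCM arbitrarily close to $1$.*

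b) *Normalizing the pairs does not restore exact invariance. For $s=1$, $d=r+1$ and any rational $\alpha\in(0,1)$, there is a collection of unit vectors, a fraction $\alpha$ of them noiseless and valid, on which NCM has positive misalignment. Replicating the collection does not reduce it.*

**Balanced Counterfactual Matching (BCM).** Choose a rank $r\le d$ with $r<k$, and put $q=r+1$. Choose a budget $n\in[k]$ and a numerical floor $\zeta>0$. For log-weights $t\in\mathbb R^k$, define
$$W_t=\operatorname{diag}(e^{t_1},\dots,e^{t_k}),\qquad K=\tilde\Delta^\top\tilde\Delta+\zeta^2I,\qquad K_t=W_t^{1/2}KW_t^{1/2}.$$
BCM first minimizes
$$\Phi(t)=\frac1q\sum_{i\le q}\log\lambda_i(K_t)\;-\;\frac1n\min_{|I|=n}\sum_{j\in I}t_j. \tag{1}$$
It then runs NCM on the rescaled pairs. That is, it fits $\theta$ subject to $P\theta=0$, where $P$ projects onto the top $r$ left singular vectors of $\tilde\Delta W_t^{1/2}$.

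A large group of pairs near an $s$-dimensional subspace can substantially raise only $s$ of the $q$ eigenvalues in (1). Increasing its weights therefore lowers $\Phi$ until its noise, rather than its signal, becomes comparable to the $q$-th singular value.

For $n=1$, the point $t=0$ is a minimizer, so NCM is a special case. The choice $n=k$ requires no knowledge of the number of wrong pairs beyond the choice of $r$.

**Proposition 2** (Computation). *The function $\Phi$ is convex and attains its minimum. A point within $\omega$ of the minimum can be found with $\operatorname{poly}(k,1/\omega,\log(1+\|\tilde\Delta\|/\zeta))$ eigendecompositions of size $k$.*

In particular, $\zeta$ may be exponentially small.

## 4 Theoretic Guarantees of BCM for Linear Models

We first give a deterministic bound (Theorem 1) and specialize it to random pairs (Corollary 2). We then control the in-domain error (Corollaries 3 and 4). All proofs are in the appendix.

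**Theorem 1** (Test-Domain Error Bound with Wrong Pairs). *Let Assumption 1 hold and let $P$ be the BCM projector. Consider any valid sub-collection $G$ and integer $m\ge1$ with*
$$m+(k-|G|)\le n,\qquad \frac mn>\frac s{r+1},\qquad \Gamma_m>0.$$
*Then*
$$\mu(P)\le\bar\mu:=(1+\kappa)\frac{\sqrt{\|\varepsilon_G\|^2+\zeta^2}}{\Gamma_m},\qquad \kappa^2=\frac{1-s/(r+1)}{m/n-s/(r+1)}. \tag{2}$$
*Every $\theta$ with $P\theta=0$ satisfies the following bounds.*

a) *For the log loss,*
$$R_{\rm test}(\theta)\le\underbrace{R_{\rm train}(\theta)}_{\text{Term I}}+\underbrace{\rho\,\bar\mu\,\|\theta\|}_{\text{Term II}}.$$

b) *For the squared loss,*
$$\sqrt{R_{\rm test}(\theta)}\le\sqrt{R_{\rm train}(\theta)}+\rho\,\bar\mu\,\|\theta\|.$$

*If (1) is solved only to accuracy $1/(6nq)$, the same statements hold with $2\kappa$ in place of $\kappa$.*

We make four observations.

**(i) The NCM bound is a special case.** Take $r\ge s$, $n=m=1$, $G=[k]$ and $\zeta\to0$. Then $\kappa=1$ and $\bar\mu=2\|\varepsilon\|/\sigma_s(\Delta)$. This is Corollary 3 of Bai et al. (2025), without its smallness condition. Part (b) also removes their factor $2$ on the training risk.

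**(ii) Redundancy substitutes for rank.** With at most $b$ wrong pairs and $n=m+b$, the rank condition becomes
$$(r-s+1)\,m>s\,b. \tag{3}$$
If the left side is at least $2sb$, then $\kappa^2\le2(1+b/m)$. Compared with Proposition 1, the breakdown threshold grows by the factor $m/s$, which is unbounded as valid pairs accumulate. At the exact rank $r=s$, taking $m=2sb$ gives $\kappa\le\sqrt3$.

**(iii) An exact threshold.** Let $L\ge2$ be an integer. Suppose $N\ge s^2L$ of the $k=LN$ pairs are noiseless, and any $s$ of them span $U$. Then $n=k$, $m=N-s+1$ and $r=sL$ satisfy the hypotheses, so $\mu(P)\to0$ as $\zeta\to0$. No method can guarantee this at rank $sL-1$ (Appendix B.6).

**(iv) One projector serves all explanations of the data.** Inequality (2) holds simultaneously for all admissible $(U,G,m)$, whether or not $U$ is the full spurious subspace. Different spurious factors may therefore be covered by different sub-collections at different scales. If only a subspace $U'$ is covered, the bounds hold with $\rho\bar\mu$ replaced by $\rho\bar\mu+\|M^{1/2}(I-P_{U'})\|$, where $\bar\mu$ is computed for $U'$.

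**Definition 3** (Contaminated Pairs). *Fix $\alpha\in(0,1)$, $\gamma\in(0,1/12]$ and $g,\nu,T>0$. Each pair is independently valid with probability $\alpha$. Valid differences are i.i.d. copies of $\mathbf u+\boldsymbol\xi$, where $\mathbf u\in U$ and*
$$\mathbb P(|\theta^\top\mathbf u|\ge\sqrt g)\ge1-\gamma\ \text{ for all unit }\theta\in U,\qquad \mathbb E\boldsymbol\xi\boldsymbol\xi^\top\preceq\nu^2I,\qquad \mathbb E\|\boldsymbol\xi\|^2\le T.$$
*An adversary sees the valid pairs and chooses all the others.*

The noise may be biased, anisotropic, heavy-tailed and dependent on $\mathbf u$. One can always take $T=d\nu^2$. A centered Gaussian $\mathbf u$ with covariance at least $(g/\gamma^2)P_U$ satisfies the first condition.

**Corollary 2** (Bound for Any Fraction of Valid Pairs). *In Definition 3, suppose $\alpha k\ge C\gamma^{-2}(s+\log(1/\beta))$. Run BCM with $n=k$, $\zeta^2\le\alpha k\nu^2$ and*
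$$r\ge\Big\lfloor\frac{s}{(1-6\gamma)\alpha}\Big\rfloor .$$
*With probability at least $1-\beta$, we have $\mu(P)\le\bar\mu$ and parts (a) and (b) of Theorem 1 hold, where*
$$\bar\mu=5\gamma^{-3/2}\sqrt{\frac{\nu^2+T/(\alpha k)}{\alpha g}}.$$

For fixed $\gamma$ and $\beta$, the corollary applies with $O(s/\alpha)$ pairs, so the few-shot property of NCM is preserved. Once $\alpha k\ge T/\nu^2$, the misalignment is $O(\nu/\sqrt{\alpha g})$.

**The In-Domain Error.** As in the original theorem, Term I is observable and can grow with $r$. The next result bounds it.

**Corollary 3** (Comparison with the Best Invariant Predictor). *Let Assumption 1 hold with $\mathbb E\mathbf x\mathbf x^\top\preceq I$ and $\mathbb E\mathrm y^2\le1$. Let $\theta^*$ minimize $R_{\rm train}$ over $U^\perp$, with risk $R^*$ and $\|\theta^*\|\le B$. For a projector $P$ with $\mu=\mu(P)$, let $\hat\theta$ minimize $R_{\rm train}$ subject to $P\theta=0$ and $\|\theta\|\le B$. For the log loss and the squared loss, respectively,*
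$$R_{\rm test}(\hat\theta)\le R^*+(1+\rho)B\mu+\tfrac18\|P\theta^*\|^2,$$
$$\sqrt{R_{\rm test}(\hat\theta)}\le\sqrt{R^*+2B\mu+\|P\theta^*\|^2}+\rho B\mu.$$
*If $P$ has rank $s$, then $\|P\theta^*\|\le B\mu$.*

For fixed $B$ and $\rho$, the excess risk at $r=s$ is thus $O(\bar\mu)$. For $r>s$, we have $\|P(I-P_U)\|_F^2=r-\operatorname{tr}(PP_U)\le r-s+s\mu^2$. The average of $\|P\theta^*\|^2$ over directions of $\theta^*$ in $U^\perp$ is therefore at most $B^2(r-s+s\mu^2)/(d-s)$.

An adversary who knows $\theta^*$ can still imitate valid pairs along it. A few verified pairs resolve this ambiguity.

**Corollary 4** (A Few Verified Pairs Restore Rank $s$). *In Corollary 2, use the smallest permitted $r$. Let $\tilde\Delta_0$ contain $k_0\ge C(s+\log(1/\beta))$ further independent pairs known to be valid, whose noise is centered Gaussian with covariance at most $\nu^2I$. Let $P'$ project onto the top $s$ left singular vectors of $P\tilde\Delta_0$. With probability at least $1-2\beta$,*
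$$\mu(P')\le\bar\mu+C\nu/\sqrt{\alpha g}.$$

By Corollary 3, fitting under $P'$ has excess test risk $O(\bar\mu)$ against any adversary. The number of verified pairs does not depend on $d$.

## 5 Lower Bounds

Misalignment is the right quantity for a guarantee that covers every feasible $\theta$. For the squared loss, take $\theta$ with $R_{\rm train}(\theta)>0$ and $P_U\theta\ne0$, and consider the shift
$$\mathbf x^+-\mathbf x=\rho\,\frac{\theta^\top\mathbf x-\mathrm y}{\sqrt{R_{\rm train}(\theta)}}\,\frac{P_U\theta}{\|P_U\theta\|}.$$
It satisfies Assumption 1 and gives exactly $\sqrt{R_{\rm test}(\theta)}=\sqrt{R_{\rm train}(\theta)}+\rho\|P_U\theta\|$.

**Theorem 5** (The Rank and the Misalignment Are Optimal). *Fix any $k$ and any randomized rule that maps $\tilde\Delta$ to a projector $P$ of rank at most $r$, where $r\ge1$. The rule may know $s,\alpha,\gamma,g,\nu,T$.*

a) *Let $L=\lfloor1/\alpha\rfloor$. If $r<sL\le d$, some noiseless instance of Definition 3 has*
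$$\mathbb E\,\mu(P)^2\ge\max\Big\{\frac1L,\ 1-\frac r{sL}\Big\}.$$

b) *If $d\ge s+4r$ and $T\ge4r\nu^2$, some instance of Definition 3 has, with probability at least $1/2$,*
$$\mu(P)\ge\frac12\min\Big\{1,\frac{\gamma\nu}{\sqrt{\alpha g}}\Big\}.$$

Part (a) matches the rank in Corollary 2 as $\gamma\to0$ when $1/\alpha$ is an integer, and within a factor of two otherwise. Part (b) matches its misalignment for fixed $\gamma$ once $\alpha k\ge T/\nu^2$. Neither more pairs nor a larger rank, up to $(d-s)/4$, removes the factor $1/\sqrt\alpha$.

## 6 Related Works

*Robustness from pairs:* Heinze-Deml and Meinshausen (2021) and Mahajan et al. (2021) penalize disagreement within pairs. Bai et al. (2025, 2026) introduced the projection constraint and the coupling argument that converts misalignment into risk. Corollary 3 follows the pattern of GRIT's oracle comparison. Aimoldin et al. (2026) find the exact minimax risk of removing a mean shift from noisy pairs. These works do not give guarantees under adversarially wrong pairs.

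*Learning from untrusted data:* The closest result we know is that of Steinhardt et al. (2018). Under a resilience condition similar to Definition 2, they compute a spectral-norm approximation of rank $15s$ when at most a third of the points are corrupted. Theorem 1 allows any corrupted fraction and reaches the optimal rank threshold. The use of a few verified points is due to Charikar et al. (2017). The factor $1/\sqrt\alpha$ is familiar from list-decodable mean estimation (Diakonikolas et al., 2018), where Diakonikolas et al. (2021) filter with scores computed in a top eigenspace of dimension $O(1/\alpha)$. List-decodable subspace recovery (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021) returns several candidates of rank $s$. It uses sum-of-squares certifiable distributional assumptions and a sample size that grows with $d$.

*Rescaling vectors:* With $q=d$, $n=k$ and $\zeta=0$, objective (1) is the potential of Barthe (1998), which underlies Forster's (2002) transform and is closely related to Tyler's (1987) estimator. Hardt and Moitra (2013) and Zhang (2016) apply these tools to subspace recovery with outliers in general position. Cohen et al. (2015) cap leverage scores by reweighting a few rows. Our change is to truncate the determinant to $r+1$ eigenvalues, which yields a spectral-norm noise bound with arbitrary outliers.

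## 7 Conclusion and Discussion

After a convex rescaling, the NCM guarantee depends only on a valid sub-collection of pairs, even when that sub-collection is a small minority. The worst-case price is a factor $1/\alpha$ in rank and $1/\sqrt\alpha$ in misalignment.

Our results concern population risks, and we report no experiments. Under GRIT's uncontaminated isotropic noise, its bound vanishes as $k$ grows. Ours does not, and Theorem 5(b) rules this out in our model. Finally, when $b<m$, condition (3) is not needed by inefficient methods. Searching for the $k-b$ pairs with the smallest $\sigma_{s+1}$ gives misalignment at most $2\|\varepsilon_G\|/\Gamma_m$ at rank $s$, since it discards fewer than $m$ valid pairs. We leave open whether polynomial-time methods can substantially improve (3) in this range.

# Appendix

## A Practical Algorithm

Write $F(t)=\sum_{i\le q}\log\lambda_i(K_t)$ and $S_n(t)=\min_{|I|=n}\sum_{j\in I}t_j$, so that $\Phi=F/q-S_n/n$. Let $V\in\mathbb R^{k\times q}$ hold any orthonormal choice of top $q$ eigenvectors of $K_t$. Define the leverage scores $\ell_j(t)=(VV^\top)_{jj}$, which sum to $q$.

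**Algorithm 1** (BCM to accuracy $\omega$). Put $D=k^2\log(1+\|\tilde\Delta\|^2/\zeta^2)$ and $t=0$.

1. Repeat $\lceil2kD^2/\omega^2\rceil$ times: let $I$ index the $n$ smallest entries of $t$, and set $t\leftarrow t-\frac\omega2\big(\ell(t)/q-\mathbf 1_I/n\big)$.
2. Keep the iterate with the smallest $\Phi$, and run rank-$r$ NCM on $\tilde\Delta W_t^{1/2}$.

We have not optimized the iteration count.

## B Proofs

### B.1 Proof of Proposition 1

(a) Add $r-s+1$ orthonormal vectors from $U^\perp$, multiplied by a scale tending to infinity. Any limit point of the NCM projectors contains their span in its range. The rest of that range has dimension $s-1$, so some unit vector of $U$ is orthogonal to the whole range. Hence $\mu\to1$.

(b) Use copies of $e_1$ as valid pairs. Use copies of each $(e_1+e_i)/\sqrt2$, $2\le i\le r+1$, as wrong pairs. After changing the sign of the first coordinate, $\tilde\Delta\tilde\Delta^\top$ is irreducible with nonpositive off-diagonal entries. By Perron–Frobenius, its smallest eigenvalue is simple and its eigenvector has no zero entry. This eigenvector spans $\ker P$, so $\mu(P)>0$. Replication only rescales the matrix. ∎

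### B.2 Leverage Scores and Proof of Proposition 2

**Lemma 1.** *For all $t,z\in\mathbb R^k$, $A\subseteq[k]$ and $s<q$:*

a) $F(t+z)\ge F(t)+\ell(t)^\top z$.

b) $\displaystyle\sum_{j\in A}\ell_j(t)\le s+(q-s)\frac{\lambda_{s+1}((K_t)_{AA})}{\lambda_q(K_t)}$.

c) *Each $\lambda_i(K_t)$ is nondecreasing in each $t_j$.*

*Proof.* (a) Let $\Lambda$ be the diagonal matrix of the top $q$ eigenvalues of $K_t$. Then $K_{t+z}\succeq W_z^{1/2}V\Lambda V^\top W_z^{1/2}$. The $q$ nonzero eigenvalues on the right have product $\det\Lambda\cdot\det(V^\top W_zV)$. By Cauchy–Binet,
$$\log\det(V^\top W_zV)=\log\sum_{|J|=q}\det(V_{J,:})^2\,e^{\sum_{j\in J}z_j}.$$
This is convex in $z$. At $z=0$ it vanishes and has gradient $\ell(t)$, so it is at least $\ell(t)^\top z$.

(b) We have $VV^\top\preceq I$ and $VV^\top\preceq K_t/\lambda_q(K_t)$. The submatrix $(VV^\top)_{AA}$ has rank at most $q$. Bound its first $s$ eigenvalues by the first inequality, and its next $q-s$ by the second.

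(c) The matrix $K_t$ has the same eigenvalues as $K^{1/2}W_tK^{1/2}$. ∎

*Proof of Proposition 2.* By Lemma 1(a), $F$ has a subgradient everywhere and is convex. Since $S_n$ is concave, $\Phi$ is convex. Also, $\Phi$ is unchanged when a constant is added to all entries of $t$.

Let $\bar t$ be the mean entry of $t$, so $S_n(t)/n\le\bar t$. If $q=k$, then $F(t)=\log\det K+k\bar t$, and $0$ is a minimizer.

If $q<k$, the mean of the $q$ largest entries exceeds $\bar t$ by at least $(\max t-\min t)/k^2$. Since $K_t\succeq\zeta^2W_t$,
$$\Phi(t)\ge\log\zeta^2+\frac{\max t-\min t}{k^2},\qquad\text{whereas}\qquad\Phi(0)\le\log(\|\tilde\Delta\|^2+\zeta^2).$$
Hence a minimizer $t^*$ exists with mean zero and $\|t^*\|^2\le kD^2$.

The subgradient in Algorithm 1 is a difference of probability vectors, so its squared norm is at most $2$. Each step taken from a point with $\Phi(t)>\Phi(t^*)+\omega$ therefore reduces $\|t-t^*\|^2$ by more than $\omega^2-\omega^2/2$. This cannot happen at all $\lceil2kD^2/\omega^2\rceil$ steps. ∎

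### B.3 Proof of Theorem 1

Let $\Phi(t)\le\min\Phi+\omega$. Put
$$\lambda=\lambda_q(K_t),\qquad \eta^2=\|\varepsilon_G\|^2+\zeta^2,\qquad \chi=m/n-s/q>0.$$
The hypotheses give $|G|\ge m$ and $q>s$. Let $A_0$ consist of $m$ indices in $G$ with the smallest $t_j$, and let $\tau=\max_{j\in A_0}t_j$.

**Raising the light valid pairs.** For $h>0$, set
$$A=\{j\in G:t_j<\tau+h\},\qquad t'=t+h\mathbf 1_A.$$
Then $t'_j\le\tau+h$ on $A_0$, and $t'_j\ge\tau+h$ on $G\setminus A_0$. Every set of $n$ indices contains at least $n-(k-|G|)\ge m$ members of $G$. By exchanging indices within $G$, the minimum defining $S_n(t')$ is therefore attained on a set containing $A_0$. Since $A_0\subseteq A$,
$$S_n(t')\ge S_n(t)+mh. \tag{4}$$

Because $\Delta_A$ has rank at most $s$, we have $\sigma_{s+1}(\tilde\Delta_A)\le\|\varepsilon_G\|$. Also $t'_j\le\tau+2h$ on $A$. Hence $\lambda_{s+1}((K_{t'})_{AA})\le e^{\tau+2h}\eta^2$. Lemma 1(c) gives $\lambda_q(K_{t'})\ge\lambda$. Applying Lemma 1(a) and (b) at $t'$ yields
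$$F(t')-F(t)\le h\sum_{j\in A}\ell_j(t')\le h\Big(s+(q-s)\frac{e^{\tau+2h}\eta^2}{\lambda}\Big). \tag{5}$$

**Using optimality.** Combine (4) and (5) with $\Phi(t')-\Phi(t)\ge-\omega$ to get
$$\chi-\frac\omega h\le\Big(1-\frac sq\Big)\frac{e^{\tau+2h}\eta^2}{\lambda}.$$
If $\omega=0$, letting $h\to0$ gives
$$\lambda e^{-\tau}\le\kappa^2\eta^2. \tag{6}$$
If $\omega\le1/(6nq)$, then $\omega\le\chi/6$, because $nq\chi$ is a positive integer. Taking $h=1/3$ and using $2e^{2/3}<4$ gives (6) with $2\kappa$ in place of $\kappa$.

**Bounding the misalignment.** Let $H=\{j\in G:t_j\ge\tau\}$, so that $|G\setminus H|<m$. If $P\theta=0$, then
$$e^\tau\|\tilde\Delta_H^\top\theta\|^2\le\|W_t^{1/2}\tilde\Delta^\top\theta\|^2\le\sigma_q^2(\tilde\Delta W_t^{1/2})\|\theta\|^2\le\lambda\|\theta\|^2.$$
The columns of $\Delta_H$ lie in the $s$-dimensional space $U$. Together with (6), this gives
$$\Gamma_m\|P_U\theta\|\le\|\Delta_H^\top\theta\|\le\|\tilde\Delta_H^\top\theta\|+\|\varepsilon_G\|\|\theta\|\le(\kappa+1)\eta\|\theta\|,$$
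which is (2).

**Passing to risk.** The $L^2$ norm of $\theta^\top(\mathbf x^+-\mathbf x)$ is $\|M^{1/2}\theta\|\le\rho\|P_U\theta\|\le\rho\bar\mu\|\theta\|$. Part (a) follows because the log loss is $1$-Lipschitz in the score. Part (b) is Minkowski's inequality. For observation (iv), use instead $\|M^{1/2}\theta\|\le\rho\|P_{U'}\theta\|+\|M^{1/2}(I-P_{U'})\|\|\theta\|$. ∎

### B.4 Proof of Corollary 2

We may choose $G$ freely, so we first discard valid pairs with unusually large noise. The next lemma is a trace version of a subset lemma of Charikar et al. (2017). Its proof uses the barrier method of Batson et al. (2012).

**Lemma 2.** *Take $N$ independent copies of $\boldsymbol\xi$. With probability at least $1-e^{-\gamma^2N/2}$, one can delete at most $\gamma N$ of them so that the rest form a matrix of squared norm at most $(4/\gamma)(T+N\nu^2)$.*

*Proof.* Let $\Omega=\mathbb E\boldsymbol\xi\boldsymbol\xi^\top$, which we may assume is nonzero. Put $c=4\nu^2/\gamma$ and $a_j=4T/\gamma+jc$. Process the vectors in order, and let $E_j$ be the sum of $\xi\xi^\top$ over those accepted in the first $j$ steps. We maintain
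$$E_j\prec a_jI,\qquad \phi_j:=\operatorname{tr}\big(\Omega(a_jI-E_j)^{-1}\big)\le\gamma/4.$$
Both hold at $j=0$.

Let $Q=(a_{j+1}I-E_j)^{-1}$. Since $(a_jI-E_j)^{-1}-Q\succeq cQ^2$, we have $\operatorname{tr}(\Omega Q)+c\operatorname{tr}(\Omega Q^2)\le\phi_j$. Accept the next vector $\xi$ if
$$Z:=\xi^\top Q\xi+\frac{\xi^\top Q\Omega Q\xi}{c\operatorname{tr}(\Omega Q^2)}<1.$$
In that case $\xi^\top Q\xi<1$, so $E_{j+1}\prec a_{j+1}I$. By Sherman–Morrison,
$$\phi_{j+1}=\operatorname{tr}(\Omega Q)+\frac{\xi^\top Q\Omega Q\xi}{1-\xi^\top Q\xi}\le\phi_j.$$
Rejection also preserves both conditions.

Given the past, $\mathbb EZ\le\gamma/4+\nu^2/c=\gamma/2$. Each rejection thus has conditional probability at most $\gamma/2$, and the Azuma–Hoeffding inequality bounds their number as claimed. Finally, $\|E_N\|\le a_N$. ∎

*Proof of Corollary 2.* Let $N$ be the number of valid pairs. Each of the following events fails with probability at most $\beta/3$, the last two conditionally on any $N$ satisfying the first.

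1. $N\ge(1-\gamma)\alpha k$, by the Chernoff bound.
2. The event of Lemma 2 holds. Let $G$ index the retained valid pairs.
3. For every unit $\theta\in U$, at least $(1-2\gamma)N$ valid pairs have $|\theta^\top u_j|\ge\sqrt g$.

For the third event we use the VC inequality (Vershynin, 2018, Section 8.3, with McDiarmid's inequality). Over a class of VC dimension $v$, empirical frequencies deviate from probabilities by at most $C\sqrt{(v+\log(1/\beta'))/N}$, with probability at least $1-\beta'$. Our sets are unions of two half-spaces in $U$, so $v\le Cs$.

Take $m=\lceil(1-4\gamma)N\rceil\le|G|$. After removing the discarded pairs and fewer than $m$ others, at least $\gamma N$ of the pairs in event 3 remain. Thus $\Gamma_m^2\ge\gamma Ng$.

Next, $m/k\ge(1-5\gamma)\alpha$ and $s/q\le(1-6\gamma)\alpha$, so $1\le\kappa^2\le1/(\gamma\alpha)$. Also $\|\varepsilon_G\|^2+\zeta^2\le(5/\gamma)(T+N\nu^2)$. Substitute these into (2), and use $N\ge\frac{11}{12}\alpha k$ and $2\sqrt{60/11}<5$. ∎

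### B.5 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* The vector $\theta'=(I-P)\theta^*$ is feasible. By optimality, $v=\nabla R_{\rm train}(\theta^*)$ lies in $U$, so
$$v^\top(\theta'-\theta^*)=v^\top\theta'\le\|v\|B\mu.$$
For the log loss, $\|v\|\le1$ and the Hessian is at most $I/4$. For the squared loss, $\|v\|\le2\sqrt{R^*}\le2$ and the Hessian is at most $2I$. Taylor's theorem now bounds $R_{\rm train}(\theta')$, and hence $R_{\rm train}(\hat\theta)$. Pass to test risk as in B.3.

For the last claim, projectors of equal rank satisfy $\|P(I-P_U)\|=\|(I-P)P_U\|$. ∎

*Proof of Corollary 4.* Write $\tilde\Delta_0=\Delta_0+\varepsilon_0$. For a unit $\theta$ with $P'\theta=0$,
$$\|\tilde\Delta_0^\top P\theta\|\le\sigma_{s+1}(P\tilde\Delta_0)\le\|P\varepsilon_0\|.$$
Hence $\sigma_s(\Delta_0)\|P_UP\theta\|\le2\|P\varepsilon_0\|$. Since $\|P_U(I-P)\theta\|\le\mu(P)$,
$$\mu(P')\le\mu(P)+2\|P\varepsilon_0\|/\sigma_s(\Delta_0).$$

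With probability at least $1-\beta/2$, the VC inequality gives $\sigma_s(\Delta_0)^2\ge gk_0/2$.

A standard Gaussian $r\times k_0$ matrix has norm at most $\sqrt r+\sqrt{k_0}+\sqrt{2\log(2/\beta)}$ with probability at least $1-\beta/2$ (Davidson and Szarek, 2001). As $\varepsilon_0$ is independent of $P$, the same bound multiplied by $\nu$ holds for $\|P\varepsilon_0\|$. The claim follows from $r\le2s/\alpha$ and the lower bound on $k_0$. ∎

### B.6 Proof of Theorem 5

In each part we construct several instances under which the observed data have the same law, and then average over the instances. Put $c=\sqrt g/\gamma$.

(a) Take mutually orthogonal $s$-dimensional subspaces $U_1,\dots,U_L$. Draw the pairs independently from the uniform mixture of the laws $\mathcal N(0,c^2P_{U_i})$. Each component has weight $1/L\ge\alpha$, so for every $i$ this is a noiseless instance with $U=U_i$.

Fix a projector $P$ of rank at most $r<sL$, and let $\mu_i=\|(I-P)P_{U_i}\|$. Some unit vector $\theta\in\bigoplus_iU_i$ has $P\theta=0$. Therefore
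$$\sum_i\mu_i^2\ge\sum_i\|P_{U_i}\theta\|^2=1,\qquad s\sum_i\mu_i^2\ge\operatorname{tr}\Big((I-P)\sum_iP_{U_i}\Big)\ge sL-r.$$
Average over $i$ and take expectations.

Applying the same inequalities to a fixed collection with $N$ pairs in general position in each $U_i$ proves the lower bound in observation (iii).

(b) Take orthonormal vectors $e_1,\dots,e_s,f_1,\dots,f_{4r}$. Let $z$ be standard Gaussian on $\operatorname{span}(e_1,\dots,e_s)$. Let $B_1,\dots,B_{4r}$ be Bernoulli$(\alpha)$ variables, independent of each other and of $z$. Draw each pair independently as
$$\delta=cz+\nu z_1\sum_{l=1}^{4r}\frac{B_l-\alpha}{\sqrt{\alpha(1-\alpha)}}f_l.$$
In instance $i$, a pair is valid when $B_i=1$, and we set
$$\mathbf u=cz+\frac{\nu}{\sqrt\alpha}z_1f_i,\qquad U_i=\operatorname{span}(e_1+af_i,e_2,\dots,e_s),\qquad a=\frac{\gamma\nu}{\sqrt{\alpha g}}.$$
The vector $\mathbf u$ is Gaussian on $U_i$ with covariance at least $c^2P_{U_i}$.

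Given $B_i=1$, the noise $\delta-\mathbf u$ has a diagonal second moment, supported on the $f_l$. Its entries are $\nu^2$ for $l\ne i$, and $\nu^2(1-\sqrt{1-\alpha})^2/\alpha\le\nu^2$ for $l=i$. Its trace is at most $4r\nu^2\le T$. Thus Definition 3 holds.

Let $v_i=(e_1+af_i)/\sqrt{1+a^2}\in U_i$. The Gram matrix of any $2r$ of these unit vectors is at least $\frac{a^2}{1+a^2}I$. For every projector of rank at most $r$ and every set $J$ of $2r$ indices, it follows that
$$\sum_{i\in J}\|(I-P)v_i\|^2\ge\frac{r\,a^2}{1+a^2}.$$
So fewer than $2r$ of the $4r$ instances can have $\mu_i^2<a^2/(2(1+a^2))$. Averaging over $i$ and using $a^2/(2(1+a^2))\ge\frac14\min\{1,a^2\}$ completes the proof. ∎
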